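\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\qed}{\mbox{\bf Q.E.D.}\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}

\title{A Field Equation for Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
Curvature can cancel the bias of the nearest neighbor estimator, and the
topology of the data space decides when. Let $f>0$ be a smooth density on a
closed manifold of dimension $p\ge3$, and rank neighbors by geodesic distance in
a metric of determinant one. The mean square error beats the usual rate
$n^{-4/(p+4)}$ at every point exactly when a conformal multiple of the metric
solves the time-symmetric constraint equation of General Relativity, with a
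multiple of $\log f$ as a massless scalar field. The rate is then
$n^{-8/(p+8)}$. We solve this equation with both the density and the volume
prescribed. Suppose that $f$ has nondegenerate critical points, and that the data
space has finite fundamental group or is an orientable three-manifold. Then a
solution exists if and only if the space admits a metric of positive scalar
curvature. No bound on the oscillation of $f$, or on its number of modes, is
needed. Thus every such density on a sphere is super-efficient in some metric,
while no nonconstant density on a torus is super-efficient in any.
\end{abstract}

\section{Introduction}

A nearest neighbor estimator needs a distance, and the data do not come with one.
Fukunaga and Hostetler \cite{FH} and Rodr\'{\i}guez \cite{Rod} asked which
distance is best at a given point $z$. Among the norms $\|Ax\|$ with $\det A=1$,
the answer is read off the Hessian of the density. Where the Hessian is
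indefinite, a suitable $A$ cancels the leading bias (see also \cite{TS}). Where
it is definite, as it is near a nondegenerate mode, no $A$ does.
Rodr\'{\i}guez called the boundaries between these regions horizons and compared
the picture with General Relativity. He left open the problem of finding a field
equation that ties curvature to probability density.

Curvature cannot appear as long as each point uses its own flat norm. It does
appear when the matrices $A(z)$ are assembled into a Riemannian metric $g=A^TA$
and neighbors are ranked by geodesic distance. The leading bias then vanishes
everywhere precisely when
\begin{equation}\label{eq:field}
R_g=3\,\frac{\Delta_g f}{f},\qquad \det g=1,
\end{equation}
where $R_g$ is the scalar curvature. This paper identifies (\ref{eq:field}) with
an equation of General Relativity and shows when it can be solved. In short,
\begin{center}
{\em the horizons can be removed when the data space can be\\
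positively curved, and only then.}
\end{center}

More precisely, let the data space be a closed manifold of dimension $p\ge3$. If
(\ref{eq:field}) holds for one nonconstant $f$, the manifold admits positive
scalar curvature. The main result, theorem~\ref{th:main}, is the converse. If the
manifold admits positive scalar curvature, then (\ref{eq:field}) has a smooth
solution for {\em every} positive density with nondegenerate critical points,
under a topological condition that is automatic for finite fundamental groups and
for orientable three-manifolds.

\subsection{Statistics and Scalar Curvature}

Curvature terms in the bias of density estimators are known. They come from the
expansion of the volume of a small ball \cite{Gray}. They are usually treated as
features of a given space, to be corrected for (see \cite{Pel} and, recently,
\cite{BS,ID}). Here the metric is the unknown.

For constant $f$, equation (\ref{eq:field}) asks for a scalar-flat metric of
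given volume form. That case is covered by Kazdan and Warner \cite{KW} together
with Moser \cite{Mos}. For nonconstant $f$ we shall need a metric with
$R=|d\phi|^2$, where both the function $\phi$ and the volume form are given.
Choquet-Bruhat, Isenberg and Pollack \cite{CIP} studied the constraint equations
with a scalar field inside a fixed conformal class. They showed that solvability
is governed by the sign of a conformal invariant of the pair $(g,\phi)$. We must
find a class with the right sign for an arbitrarily large $\phi$. This is not
obviously possible, since a lower bound on scalar curvature limits the width of
bands \cite{Gro}. I know of no earlier existence theorem of this kind, with or
without the volume constraint.

Several ideas in the proof have a history. The use of surgery follows Gromov and
Lawson \cite{GL2} and Schoen and Yau \cite{SY}. The flexibility of scalar
curvature near sets of codimension two was shown, for other purposes, by Lee,
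Naber and Neumayer \cite{LNN} and Kazaras and Xu \cite{KX}. That scalar curvature
can be lowered by uniformly small changes of the metric is a theorem of Lohkamp
\cite{Loh}. We lower it with the high frequency waves of Isaacson \cite{Isa}.

\section{Estimating Densities in a Curved Space}

\begin{assume}\label{as:M}
$M$ is a smooth, compact, connected manifold without boundary, of dimension
$p\ge3$, with a smooth positive reference measure $\mu$. The observations
$x_1,\ldots,x_n$ are independent with law $P=f\mu$, where $f$ is smooth and
positive.
\end{assume}

This assumption is in force throughout. A smooth metric $g$ is {\em unimodular}
if its volume measure $dV_g$ equals $\mu$. This is the invariant form of
$\det A=1$. It prevents us from hiding the density in the volume of the metric.

\subsection{The knn}

Let $r_k$ be the geodesic distance from $z$ to the $k$th nearest observation, and
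let $\beta$ be the volume of the unit ball of $\R^p$. The estimator is
\begin{equation}\label{eq:knn}
h_n(z)=\frac{k/n}{\beta\,r_k^{\,p}},\qquad k\to\infty,\quad k/n\to0 .
\end{equation}
It uses distances only, and for a constant metric it is the knn of \cite{Rod}.
The denominator matters. If $\beta r_k^p$ is replaced by the true volume of the
ball, the leading bias is a multiple of $\Delta_gf$. On a closed manifold that
vanishes identically only for constant $f$.

\subsection{Asymptotic Mean Square Errors}

\begin{theorem}\label{th:mse}
Let $g$ be unimodular and put $S=R_g-3\Delta_gf/f$. If $S(z)\ne0$, then for every
sequence $k$ as in (\ref{eq:knn}),
\[
\liminf_{n\to\infty}\ n^{4/(p+4)}\,E|h_n(z)-f(z)|^2>0 .
\]
If $S\equiv0$ and $k$ is of order $n^{8/(p+8)}$, then
\[
\sup_{z\in M}E|h_n(z)-f(z)|^2=O(n^{-8/(p+8)}).
\]
\end{theorem}

\pf In normal coordinates at $z$, the density of $dV_g$ is
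$1-\frac16\mathrm{Ric}(x,x)$, plus a cubic form, plus $O(|x|^4)$. Odd terms
integrate to zero over a ball of radius $r$, and the average of $x_ix_j$ is
$\delta_{ij}r^2/(p+2)$. Hence, uniformly in $z$,
\[
\frac{P(B(z,r))}{\beta r^p}=f(z)-\frac{f(z)S(z)}{6(p+2)}\,r^2+O(r^4).
\]
The variable $U=P(B(z,r_k))$ has the Beta$(k,n+1-k)$ law. So $Y=k/(nU)$ has mean
$1+O(1/k)$ and variance $(1+o(1))/k$, and every fixed real power of $Y$ tends to
$1$ in $L^2$. With $b=-fS\,(\beta f)^{-2/p}/(6(p+2))$ we get
\[
h_n-f=f\,(Y-1)+b\,(k/n)^{2/p}Y^{1-2/p}+O\bigl((k/n)^{4/p}Y^{1-4/p}\bigr).
\]
If $b\neq0$, the mean square is $(1+o(1))\{f^2/k+b^2(k/n)^{4/p}\}$. If $b=0$, it
is $O(1/k+(k/n)^{8/p})$. Both claims follow. \qed

Borrowing the term from \cite{Rod}, we call $f$ {\em super-efficient} in the
unimodular metric $g$ when $S\equiv0$.

\section{The Field Equation}

\begin{theorem}\label{th:einstein}
Define
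\begin{equation}\label{eq:frame}
\bar g=f^{\frac3{p-1}}g,\qquad
\phi=\sqrt{\frac{3(p+2)}{4(p-1)}}\,\log f,\qquad
\nu=f^{\frac{3p}{2(p-1)}}\mu .
\end{equation}
Then $g$ is unimodular and makes $f$ super-efficient if and only if
\begin{equation}\label{eq:constraint}
R_{\bar g}=|d\phi|_{\bar g}^2,\qquad dV_{\bar g}=\nu .
\end{equation}
\end{theorem}

\pf Put $L=\log f$, so that $S=R_g-3\Delta_gL-3|dL|_g^2$. We have
$\bar g=e^{2w}g$ with $w=3L/(2(p-1))$. The formula for a conformal change gives
\begin{align*}
e^{2w}R_{\bar g}&=R_g-2(p-1)\Delta_gw-(p-1)(p-2)|dw|_g^2\\
&=S+\Bigl(3-\frac{9(p-2)}{4(p-1)}\Bigr)|dL|_g^2
 \;=\;S+e^{2w}|d\phi|^2_{\bar g}.
\end{align*}
Also $dV_{\bar g}=e^{pw}dV_g$. \qed

The first equation in (\ref{eq:constraint}) is the Hamiltonian constraint for
gravity coupled to a massless scalar field, at a moment of time symmetry
\cite{CIP}. Its solutions are initial data for spacetimes satisfying Einstein's
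equation $\mathrm{Ric}=d\Phi\otimes d\Phi$, with $\Phi=\phi$ initially. The
source of curvature is the squared score $|d\log f|^2$, whose mean is the Fisher
information.

\subsection{An Obstruction}

For a one-form $\alpha$ let
\[
\mathcal L=-a\Delta_g+R_g-|\alpha|_g^2,\qquad a=\frac{4(p-1)}{p-2}.
\]
If $v>0$ and $g'=v^{4/(p-2)}g$, then
\begin{equation}\label{eq:conf}
R_{g'}-|\alpha|^2_{g'}=v^{-\frac{p+2}{p-2}}\,\mathcal Lv,\qquad
dV_{g'}=v^{\frac{2p}{p-2}}\,dV_g .
\end{equation}
Call $\alpha$ {\em admissible} if some metric satisfies $R_g>|\alpha|^2_g$
everywhere. Taking $v$ in (\ref{eq:conf}) to be the first eigenfunction shows
that it is enough to find a metric for which $\mathcal L$ is a positive operator.
Admissibility is preserved by diffeomorphisms, by uniformly small perturbations,
and by multiplying $\alpha$ by a function with values in $[-1,1]$.

\begin{theorem}\label{th:obstruction}
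If a nonconstant density is super-efficient in some unimodular metric, then $M$
admits a metric of positive scalar curvature.
\end{theorem}

\pf By (\ref{eq:constraint}), $R_{\bar g}$ is nonnegative and not identically
zero. So $-a\Delta_{\bar g}+R_{\bar g}$ is a positive operator, and $\alpha=0$ is
admissible. \qed

\section{Choosing the Metric}

We now solve (\ref{eq:constraint}), writing $g$ in place of $\bar g$. The first
two subsections make the curvature exceed any multiple of $|d\phi|^2$. The third
corrects the volume. The fourth turns the inequality into an equality.

Throughout, $\chi:[0,\infty)\to[0,1]$ is a fixed smooth function, equal to $1$ on
$[0,\frac12]$ and supported in $[0,1)$. We use Moser's argument \cite{Mos}
several times, in this form. If positive densities $\rho_s$ and vector fields
$X_s$ satisfy $\partial_s\rho_s+\mathrm{div}(\rho_sX_s)=0$, then the flow of
$X_s$ pulls $\rho_1$ back to $\rho_0$.

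\subsection{Changes in Codimension Two Are Free}

On a surface, the Dirichlet energy of a function can be made as small as we like
by stretching the metric along its gradient. A cone with a very small deficit
angle then has enough curvature at its tip to pay for that energy. The next lemma
does this in a family of planes.

\begin{lemma}\label{lm:tube}
Let $\alpha$ be admissible. Suppose that in a chart with coordinates
$(x,y)\in\R^2\times\R^{p-2}$ it is the differential of a function of $y$ alone.
Then $\alpha+d\psi$ is admissible for every smooth $\psi$ with compact support in
the chart.
\end{lemma}

\pf Let $R_g>|\alpha|_g^2$. The normal space to $\{x=0\}$ at $(0,y)$ consists of
vectors $(\xi,A(y)\xi)$, $\xi\in\R^2$. After a linear change of $x$ depending on
$y$, such a vector has length $|\xi|$. Let $g_Y$ be the metric induced on
$\{x=0\}$.

Compactly supported diffeomorphisms of the chart that fix $y$ preserve $\alpha$.
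So we may assume that $\psi$ is supported in $\{|x|<1\}\times K_0$, with $K_0$ a
closed ball. For the same reason it suffices to treat
$\psi_\eps(x,y)=\psi(x/\eps,y)$ for a single $\eps>0$. Take larger concentric
balls $K_1,K_2,K_3$, and cutoffs $\chi_i(y)$ equal to $1$ on $K_{i-1}$ and
supported inside $K_i$. We shall choose a small $\delta\le\frac18$, then a large
$\Lambda$, then a small $\eps$. The constants $c,C$ depend on none of these.

{\em Step 1: a product near the axis.} Pull $g$ back by the diffeomorphism
\[
(x,y)\mapsto\bigl(x,\ y+\chi(|x|/4\delta)\,\chi_3(y)\,A(y)x\bigr).
\]
Its derivative and that of its inverse are bounded uniformly in $\delta$. On
$\{|x|\le2\delta\}\times K_2$ the new metric does not depend on $\delta$, and it
equals $|dx|^2+g_Y$ along $x=0$. Interpolate between it and $|dx|^2+g_Y$ with the
weight $\chi(|x|/2\delta)\chi_2(y)$. We obtain a metric $g_1$ such that:
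\begin{itemize}
\item $g_1=g$ outside $T=\{|x|\le4\delta\}\times K_3$;
\item $g_1=|dx|^2+g_Y$ on $\{|x|\le\delta\}\times K_1$;
\item $cg\le g_1\le Cg$ and $|R_{g_1}|\le C/\delta$.
\end{itemize}

{\em Step 2: the planes.} For each $y$ give $\R^2$ the metric
$h_y=|dx|^2+\Lambda^2(d_x\psi)^2$, with area form $dA_y$. The energy form of
$\psi$ is
\[
e_y=|d_x\psi|^2_{h_y}\,dA_y
=\frac{|\nabla_x\psi|^2\,dx}{\sqrt{1+\Lambda^2|\nabla_x\psi|^2}}
\le\frac{|\nabla_x\psi|}{\Lambda}\,dx .
\]
Fix $\Lambda$ so that $\int e_y<4\pi\delta$ for all $y$. Put
$G=-\frac12\log(1+|x|^2)$ and
\[
\omega_*=\frac{4\delta\,dx}{(1+|x|^2)^2},\qquad
\omega_y=(R_{h_y}-2\delta\Delta_{h_y}G)\,dA_y-e_y .
\]
These forms agree for $|x|\ge1$. They extend smoothly to the sphere
$\R^2\cup\{\infty\}$, as does the conformal class of $h_y$. We have
$\int\omega_*=4\pi\delta$. By the Gauss--Bonnet and divergence theorems,
$\int\omega_y=4\pi\delta-\int e_y$. Thus $\int\omega_y=c_y\int\omega_*$ with
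$c_y>0$, and we can solve on the sphere
\[
2\Delta_{h_y}w\;dA_y=\omega_y-c_y\omega_*,\qquad w(\infty,y)=0 .
\]
The solution is smooth in both variables and vanishes for $y\notin K_0$. The
energy form is conformally invariant. So the metric $e^{2(\delta G+w)}h_y$
satisfies
\begin{equation}\label{eq:fiber}
(R-|d_x\psi|^2)\,dA=c_y\omega_*>0 .
\end{equation}
This inequality is unchanged by rescaling.

{\em Step 3: assembly.} On $\{|x|\le\delta\}\times K_1$ replace $g_1$ by
$k_y+g_Y$, where
\begin{align*}
k_y&=e^{2u}\bigl(|dx|^2+\Lambda^2\eps^2(d_x\psi_\eps)^2\bigr),\\
u&=\chi(|x|/\delta)\,\chi_1(y)
\Bigl[\frac\delta2\log\frac{\delta^2}{\eps^2+|x|^2}+w(x/\eps,y)\Bigr].
\end{align*}
This defines a smooth metric $g_2$ on $M$. In the modified region,
\[
R_{g_2}=R_{k_y}+O\bigl(1+|\partial_yk_y|^2+|\partial_y^2k_y|\bigr),
\]
where the norms are those of $k_y$ and only derivatives in $y$ occur. Also
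$|\alpha+d\psi_\eps|^2=|d_x\psi_\eps|^2_{k_y}+O(1)$.

For $|x|\le\delta/2$ we have $R_{k_y}\ge|d_x\psi_\eps|^2_{k_y}$. When $y\in K_0$
this is (\ref{eq:fiber}). When $y\notin K_0$ it holds because $\psi_\eps=0$ and
$u$ is superharmonic in $x$. For $\delta/2\le|x|\le\delta$ and small $\eps$ we
have $|R_{k_y}|\le C/\delta$, because $w(x/\eps,y)\to0$ in $C^2$ there.

Write the negative part of $(R_{g_2}-|\alpha+d\psi_\eps|^2)\,dV_{g_2}$ as
$N\,dx\,dy$. It is supported in $T$. The function $w(x/\eps,y)$ and its
$y$-derivatives are bounded uniformly in $\eps$, and they tend to zero on
$|x|\ge\sqrt\eps$. The logarithm in $u$ contributes at most a factor
$C(\delta/|x|)^{2\delta}$ to the volume, and at most $C(1+\log^2(\delta/|x|))$ to
the error term. Therefore, for small $\eps$,
\[
N\le C\delta^{-1}(\delta/|x|)^{1/2}\quad(|x|\ge\sqrt\eps),\qquad
N\le C_{\delta,\Lambda}|x|^{-1/2}\quad(|x|\le\sqrt\eps).
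\]
On each plane, the $L^{3/2}(dx)$ norm of $N$ is thus at most $C\delta^{1/3}$ on
the first region. On the second it tends to zero with $\eps$.

Let $\mathcal E(v)$ be the quadratic form of $\mathcal L$, for $g_2$ and
$\alpha+d\psi_\eps$, with this negative part removed. By conformal invariance of
the energy on each plane,
\[
\mathcal E(v)\ge c\int_{K_3}\Bigl[\int_{\sqrt\eps\le|x|\le1}|\nabla_xv|^2dx
+\int_{1/2\le|x|\le1}v^2dx\Bigr]dy .
\]
The same holds with the first integral over the whole unit disc, if $c$ is
replaced by a constant depending on $\Lambda$. By the planar Sobolev inequality,
the bracket controls the squared $L^6$ norm of $v$ on the annulus, respectively
on the disc. The constant does not depend on the size of the hole, because $v$
extends across the hole with comparable energy. H\"older's inequality now gives
\[
\int Nv^2\,dx\,dy\le\bigl(C\delta^{1/3}+o(1)\bigr)\,\mathcal E(v)
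\qquad(\eps\to0).
\]
So $\mathcal L$ is positive when $\delta$ and then $\eps$ are small enough. \qed

\subsection{Widening the Level Sets}

Let $\Sigma\subset M$ be a closed cooriented hypersurface, possibly disconnected,
with a collar $\Sigma\times(-1,1)$ whose last coordinate is $s$. Call $\Sigma$
{\em wide} if $b(s)\,ds$ is admissible for every smooth $b$ with compact support
in $(-1,1)$. By uniqueness of collars this depends only on the isotopy class of
$\Sigma$. The empty hypersurface is wide exactly when $M$ admits positive scalar
curvature.

Let $D$ be an embedded $j$-disc that meets $\Sigma$ transversally and exactly
along its boundary. To {\em compress} $\Sigma$ along $D$ is to replace
$S^{j-1}\times D^{p-j}$ by $D^j\times S^{p-j-1}$ inside a thin neighborhood of
$D$. For $j=p$ this deletes the sphere $\partial D$.

\begin{lemma}\label{lm:compress}
Let $\Sigma'$ be obtained from $\Sigma$ in one of two ways: by compressing along
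a disc of dimension $j\ge2$, or by deleting some components that lie in a
coordinate ball disjoint from the others. If $\Sigma'$ is wide, so is $\Sigma$.
\end{lemma}

\pf In the first case the dual disc $\{0\}\times D^{p-j}$ has a neighborhood
$\R^j\times\R^{p-j}$ in which $\Sigma'=\R^j\times S^{p-j-1}$. Compressing along
the dual disc recovers $\Sigma$, up to isotopy. Give $\Sigma'$ a product collar
in this chart. Since $j\ge2$, its form $b(s)\,ds$ is as in lemma~\ref{lm:tube}.
In the second case use the ball as the chart; the form of $\Sigma'$ is zero
there.

In both cases we can choose collars that agree outside a compact subset of the
chart. The two forms then differ by a closed form with compact support in $\R^p$.
Such a form is $d\psi$ with $\psi$ compactly supported, so lemma~\ref{lm:tube}
applies. \qed

A {\em region} is a component of $M\setminus\Sigma$. A connected set
{\em carries} $\pi_1(M)$ if its fundamental group maps onto $\pi_1(M)$. We need
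four known facts.
\begin{enumerate}
\item[(T1)] If a closed two-sided surface in a three-manifold has a component
that is not $\pi_1$-injective, then the surface can be compressed along a 2-disc
whose boundary is not null-homotopic on it (the loop theorem; see \cite{Hem}).
For orientable surfaces each such step lowers the sum of the squared genera, so
the process stops.
\item[(T2)] A closed orientable three-manifold admits positive scalar curvature
if and only if it is a connected sum of spherical space forms and copies of
$S^2\times S^1$ \cite{Per,GL2}.
\item[(T3)] In dimension at least three, positive scalar curvature survives the
removal of two small balls and the insertion of a neck between their boundaries.
The neck may contain a round cylinder of fixed radius and arbitrary length
\cite{GL2}.
\item[(T4)] Let $W$ be compact and connected, of dimension at least five, with
connected nonempty boundary. If $\pi_1(\partial W)\to\pi_1(W)$ is onto, then $W$
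is built on a collar of $\partial W$ with handles of index at least two
\cite{Wall}.
\end{enumerate}

\begin{lemma}\label{lm:wide}
Let $M$ admit positive scalar curvature. Suppose that $p=3$ and $M$ is
orientable, or that $p\ge4$ and some region $W_0$ carries $\pi_1(M)$. Then
$\Sigma$ is wide.
\end{lemma}

\pf By lemma~\ref{lm:compress} we may compress freely along discs of dimension at
least two.

{\em Case $p=3$.} Compress by (T1) until all components are $\pi_1$-injective. By
(T2), $\pi_1(M)$ has a free subgroup of finite index. So it contains no
fundamental group of a closed orientable surface of positive genus, and all
components are spheres. Cut $M$ along them and cap with balls. The pieces are
connected summands of $M$. By (T2) and uniqueness of the prime decomposition they
admit positive scalar curvature. Rebuild $M$ by (T3) and use the cylinders as
collars. As their length grows, the norm of $b(s)\,ds$ tends to zero while the
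curvature stays fixed.

{\em Case $p=4$.} Take a handle decomposition of $M$ with a single 0-handle,
lying in $W_0$. The cores of the 1-handles can be homotoped into $W_0$ with their
ends fixed. In dimension four, general position makes this homotopy an isotopy.
So we may assume that $\Sigma$ misses the handles of index $0$ and $1$.

After a perturbation, $\Sigma$ meets the core of each 2-handle in circles.
Compress along innermost discs until no circle remains, and push $\Sigma$ off the
2-handles.

Now $\Sigma$ meets the core of each 3-handle in a closed surface. A compression
of that surface inside the core is induced by the compression of $\Sigma$ along
the same disc. By (T1) we reduce the surface to spheres. An innermost sphere
bounds a 3-disc, by Alexander's theorem, so further compressions remove them all.
Push $\Sigma$ off the 3-handles. It now lies inside the 4-handles, which are
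disjoint balls, and lemma~\ref{lm:compress} reduces it to the empty hypersurface.

{\em Case $p\ge5$.} We use induction on the number of components. Form the graph
whose vertices are the regions and whose edges are the components of $\Sigma$.
The group $\pi_1(M)$ maps onto the fundamental group of this graph, and it is
carried by one region. So the graph is a tree. Choose a leaf $W\ne W_0$, with
boundary $\Sigma_1$.

The corresponding graph in the universal cover is also a tree. The group
$\pi_1(M)$ fixes the single vertex over $W_0$. An element that fixes a vertex
over $W$ therefore fixes the path between the two vertices, and the first edge of
that path lies over $\Sigma_1$. Hence $\pi_1(W)$ and $\pi_1(\Sigma_1)$ have the
same image in $\pi_1(M)$. It follows that $\pi_1(W)$ is generated by
$\pi_1(\Sigma_1)$ and finitely many loops $\gamma_i$ that are null-homotopic in
$M$.

Since $p\ge5$, the free homotopy classes of the $\gamma_i$ are represented by
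circles in $W$ that bound disjoint embedded discs in $M$, transverse to $\Sigma$.
Compress along innermost subdiscs until these discs miss $\Sigma$. Each
compression has three effects:
\begin{itemize}
\item it removes a disc of codimension at least three from one region, which
preserves the fundamental group of that region;
\item it adds a 2-handle to a neighboring region, which adds a relation;
\item it performs surgery on a circle in a component of $\Sigma$, which leaves
that component connected.
\end{itemize}
So the tree is unchanged, and $W_0$ still carries $\pi_1(M)$. Loops in $\Sigma_1$
can be moved off the surgery circles, and the $\gamma_i$ are now trivial in $W$.
Thus $\pi_1(\Sigma_1)\to\pi_1(W)$ is onto.

By (T4), $W$ consists of handles of index at least two. Compressing along their
cores in turn removes $\Sigma_1$ and leaves the other components alone. The
induction hypothesis finishes the proof. \qed

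\begin{assume}\label{as:f}
The Hessian of $f$ is nonsingular at every critical point, and at least one of
the following holds:
\begin{enumerate}
\item[(a)] $\pi_1(M)$ is finite;
\item[(b)] $p=3$ and $M$ is orientable;
\item[(c)] $p\ge4$ and some component of some level set of $f$ carries
$\pi_1(M)$.
\end{enumerate}
\end{assume}

Under this assumption the function $\phi$ in (\ref{eq:frame}) is a Morse function
with the same level sets as $f$.

\begin{lemma}\label{lm:morse}
Under assumption~\ref{as:f}, if $M$ admits positive scalar curvature, then
$t\,d\phi$ is admissible for every $t>0$.
\end{lemma}

\pf Let $c_0<\cdots<c_m$ be the critical values. Pick a value
$d_i\in(c_{i-1},c_i)$ for each $i$, avoiding the distinguished level in case (c).
Let $\Sigma=\bigcup_i\phi^{-1}(d_i)$.

Lemma~\ref{lm:wide} applies to $\Sigma$. This is immediate in cases (b) and (c).
A closed three-manifold with finite fundamental group is orientable, so case (a)
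remains only for $p\ge4$. There the finite group $\pi_1(M)$ acts on the tree of
regions in the universal cover without reversing an edge. It therefore fixes a
vertex, and the corresponding region carries $\pi_1(M)$.

Choose $b_i\ge0$ supported close to $d_i$, with integral $c_i-c_{i-1}$. Since
$\Sigma$ is wide, $t\sum_ib_i(\phi)\,d\phi$ is admissible. For $0<\eta\le1$ let
$\phi_\eta=\theta_\eta\circ\phi$, where
\[
\theta_\eta(c_0)=c_0,\qquad \theta_\eta'=\eta+(1-\eta)\sum_ib_i .
\]
Then $t\,d\phi_\eta$ is admissible for small $\eta$.

It remains to show that $\phi_\eta$ differs from $\phi_1=\phi$ by a
diffeomorphism of $M$. For this we need vector fields with
$d\phi_\eta(X_\eta)=-\partial_\eta\phi_\eta$, for then $\phi_\eta$ is constant
along their flow. Such fields exist near regular points. Near a critical point,
Morse coordinates give $\phi_\eta=c_i+\eta Q(x)$ with $Q$ a quadratic form,
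because $\theta_\eta$ fixes every $c_i$. There we take $X_\eta=-x/(2\eta)$. A
partition of unity combines these fields. \qed

\subsection{Prescribing the Volume}

The metrics built so far have uncontrolled volume. We first shrink them, and then
store the missing volume in long thin fingers attached along gradient lines.

\begin{lemma}\label{lm:fingers}
There is a constant $t_p\ge1$, depending only on $p$, with the following
property. Let $I\times B$ be a chart, with $I$ an open interval and $B$ a ball
about $0$ in $\R^{p-1}$. Suppose that $\phi=x_1$ in this chart, that the axis
$I\times\{0\}$ is a gradient line, and that $R_g>t_p|d\phi|_g^2$. Let $m\ge0$ be
smooth with compact support in $I$. Then $g$ can be changed on a compact subset
of the chart so that $R>|d\phi|^2$ and, for every $s$, the volume of
$\{x_1\le s\}$ increases by exactly $\int_{-\infty}^sm$.
\end{lemma}

\pf We may assume $m\not\equiv0$. Write $x=(x_1,x')$. After a linear change of
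$x'$ depending on $x_1$, we have $g=\ell(x_1)^2|dx|^2$ on the axis, so that
$\ell^2R_g>t_p$ there. Pass to a smaller box, on whose closure everything is
smooth, and write $dV_g=\rho\,dx$. Below, $\eps\to0$. The constants $c,C,C_1$
depend only on $p$, while those in $O(\cdot)$ may depend on all the data.

{\em Step 1: one finger.} Put $\xi=x-(s_0,0)$ and $r=|\xi|$. For
$0<\eta\le\eps/2$ let $\hat r=\sqrt{r^2+\eta^2}$ and $q=(p-2)/2$. On the ball
$r\le\eps$ define
\[
u=1+K\eps^2\chi(r/\eps)\,(\eps/\hat r)^{q},\qquad
\phi_1=s_0+\xi_1\Bigl(1+c_0\,\chi(2r/\eps)\,\frac\eps{\hat r}\Bigr),
\]
and $g_1=u^{4/(p-2)}g$. The function $\xi_1/\hat r$ increases with $\xi_1$. So
$\partial_1\phi_1\ge\frac12$ if $c_0>0$ is a small absolute constant.

On $r\le\eps/2$ we have $|\nabla\phi_1|\le C\eps/\hat r$ and $u-1\ge K\eps^2$.
The Euclidean Laplacian satisfies $-\Delta\hat r^{-q}\ge q^2\hat r^{-q-2}$.
Hence, for small $\eps$ and uniformly in $\eta$,
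\[
-\ell^2\Delta_gu\ge c\,\frac{u-1}{\hat r^2},\qquad
\ell^2|d\phi_1|_g^2\,u\le C\Bigl(\frac1K+\eps^2\Bigr)\frac{u-1}{\hat r^2}.
\]
On $\eps/2\le r\le\eps$ we have $\phi_1=\phi$ and $\ell^2|\Delta_gu|\le CK$.
Given any $C_1$, we can therefore choose $K$, and then $t_p$, so that
(\ref{eq:conf}) yields
\begin{equation}\label{eq:slack}
R_{g_1}>4C_1^2\,|d\phi_1|^2_{g_1}
\end{equation}
throughout the box.

The volume $v$ added by the finger is continuous in $\eta$. It is
$O(\eps^{p+2})$ at $\eta=\eps/2$. It tends to infinity as $\eta\to0$, because
$\int r^{-p}dx$ diverges. So $v$ can be given any value $v\ge\eps^3$.

We also need to know how this volume is spread over the values of $\phi_1$. On
the sphere of radius $r$, the function $\phi_1-s_0$ is the first coordinate of
the unit sphere times a factor of at least $c\eps r/\hat r$. Since $p\ge3$, that
coordinate has a bounded density. So the image under $\phi_1$ of the volume of
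the ball has density at most
\begin{equation}\label{eq:spread}
\frac C\eps\int_{r\le\eps}\frac{\hat r}r\,dV_{g_1}
\le\frac C\eps\,\bigl(v+O(\eps^p)\bigr).
\end{equation}
In the last step we used that $\hat r/r\le\sqrt2$ for $r\ge\eta$, and that $u$
varies by a bounded factor on $r\le\eta$. The constant $C$ here does not depend
on $K$.

{\em Step 2: a row of fingers.} Let $s_i=2i\eps$ and
$v_i=\int_{s_i-\eps}^{s_i+\eps}m$. Place a finger with added volume $v_i$ at each
$s_i$ for which $v_i\ge\eps^3$. The omitted $v_i$ sum to $O(\eps^2)$; add that
amount to one of the fingers. Let $g_1,\phi_1$ now denote the result of all these
disjoint changes.

{\em Step 3: exact matching.} Fix a cutoff $\chi_0(x')$ with values in $[0,1]$,
equal to $1$ near $0$ and compactly supported in $B$. Define
\begin{align*}
V(s,\zeta)&=\mathrm{vol}_{g_1}\{\phi_1\le s+\zeta\chi_0\},\\
V_*(s)&=\mathrm{vol}_g\{x_1\le s\}+\int_{-\infty}^sm,
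\end{align*}
and $m_0(s)=\int\chi_0(x')\rho(s,x')\,dx'$, which is bounded below. The
difference $V(s,0)-V_*(s)$ is $O(\eps)$ and vanishes near the ends of $I$. Also
$\partial_\zeta V$ is bounded below independently of $\eps$. So the equation
$V(s,\zeta(s))=V_*(s)$ defines a smooth, compactly supported function
$\zeta=O(\eps)$.

The fingers lie where $\chi_0=1$. Hence
$\partial_sV-\partial_\zeta V=\int(1-\chi_0)\rho\,dx'+O(\eps)$, and
differentiating the equation gives
\[
(1+\zeta')\,\partial_\zeta V=m_0+m+O(\eps).
\]
By (\ref{eq:spread}), $\partial_\zeta V\le m_0+Cm+O(\eps)$. Therefore
$1+\zeta'\ge1/C_1$ for some $C_1\ge1$ depending only on $p$. This is the constant
to be used in (\ref{eq:slack}).

Define $\phi_2$ by $\phi_1=\phi_2+\zeta(\phi_2)\chi_0$. Then
\[
d\phi_1=(1+\chi_0\zeta')\,d\phi_2+\zeta\,d\chi_0 .
\]
The last term is $O(\eps)$ and lives away from the fingers. So
$|d\phi_2|\le2C_1|d\phi_1|$, and $R_{g_1}>|d\phi_2|^2_{g_1}$. The volume of
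$\{\phi_2\le s\}$ is $V_*(s)$. Finally, $x\mapsto(\phi_2(x),x')$ is a compactly
supported diffeomorphism of the box. Push $g_1$ forward by it. \qed

\begin{lemma}\label{lm:volume}
Let $\phi$ be a Morse function with $R_g>t_p|d\phi|_g^2$ for some $g$. Then for
every smooth positive measure $\nu$ there is a metric with $R>|d\phi|^2$ and
$dV=\nu$.
\end{lemma}

\pf The hypothesis is scale invariant, so we may assume $dV_g<\nu$ everywhere.

We first obtain equality near the critical points. In coordinates centered at one
of them, write $dV_g=\rho\,dx$ and $\nu=\rho_*\,dx$, and put
\[
\rho_\eps=\rho+\chi(|x|/\gamma\eps)\,(\rho_*-\rho)-c_\eps\,b(x/\eps)\,\rho .
\]
Here $b$ is a bump with values in $[0,1]$, supported in $\frac12<|x|<1$, and
$c_\eps$ keeps the total mass unchanged. For a small fixed $\gamma$ we have
$c_\eps\le\frac12$. Then $0<\rho_\eps\le\rho_*$, with equality on the right near
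$0$. Apply Moser's argument in the variable $x/\eps$. It gives a diffeomorphism
supported in $|x|<\eps$ that pulls $\rho$ back to $\rho_\eps$, with derivative
and inverse derivative bounded uniformly in $\eps$. Pull $g$ back by it. On this
ball $R$ stays bounded below and $|d\phi|=O(\eps)$, so the hypothesis persists.

Now $\nu-dV_g$ is nonnegative and vanishes near the critical points. Write it as
a finite sum of $\omega_j\ge0$, each compactly supported in a chart
$I_j\times B_j$ in which $\phi=x_1$ and the $x_1$-lines are gradient lines. Let
$m_j(s)$ be the integral of $\omega_j$ over the slice $x_1=s$. Choose one axis in
each chart, on distinct gradient lines. Apply lemma~\ref{lm:fingers} with
$m=m_j$, in disjoint thin boxes around compact segments of these axes.

The resulting metric $g'$ has $R>|d\phi|^2$. Moreover $dV_{g'}-\nu$ is a sum of
terms, each compactly supported in one chart and with integral zero on every
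slice of that chart. By the Poincar\'e lemma with compact supports, with $x_1$ as
a parameter, each term is the divergence of a compactly supported field tangent
to the slices. Moser's argument then gives a diffeomorphism that preserves $\phi$
and pulls $dV_{g'}$ back to $\nu$. \qed

\subsection{Removing the Excess Curvature}

Rapid waves that preserve volume can absorb the excess $R-|d\phi|^2$ on average.
A fixed point argument removes the remaining error.

\begin{lemma}\label{lm:waves}
Given $g$ and a smooth $\sigma>0$, there are smooth metrics
$g_{\lambda,\sigma}$ with the same volume measure as $g$ such that, as
$\lambda\to\infty$:
\begin{enumerate}
\item[(i)] they are bounded in $C^1$ and converge uniformly to $g$;
\item[(ii)] their scalar curvatures are bounded and converge weakly to
$R_g-\sigma$.
\end{enumerate}
They depend continuously on $\sigma$ in $C^\infty$, and (i), (ii) hold uniformly
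on compact sets of such $\sigma$.
\end{lemma}

\pf Take finitely many small charts and subordinate smooth functions $b_j$ with
$\sum b_j^2=1$. Let $y_j$ be a coordinate function on the $j$th chart. Since
$p\ge3$, there is a field $D_j$ of symmetric trace-free endomorphisms with
$D_j\nabla y_j=0$ and $|D_j|\,|dy_j|=1$. Put $\lambda_j=\lambda Q^j$, with $Q$ so
large that $\lambda_idy_i\pm\lambda_jdy_j\ne0$ on the common support of $b_i$ and
$b_j$ for $i\ne j$. Define
\[
H=\sqrt{8\sigma}\,\sum_j\lambda_j^{-1}b_j\sin(\lambda_jy_j)\,D_j,\qquad
\tilde g=g_{\lambda,\sigma}=g(e^H\cdot\,,\cdot).
\]
The volume is unchanged because $H$ is trace-free, and (i) is clear.

Let $\nabla$ be the connection of $g$, and let $\Gamma$ be the difference between
the connections of $\tilde g$ and $g$. Equality of the volumes gives
$\Gamma^k_{ki}=0$, and therefore
\[
R_{\tilde g}=\tilde g^{ij}\,\mathrm{Ric}(g)_{ij}-\nabla_i\nabla_j\tilde g^{ij}
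+\tilde g^{ij}\,\Gamma^k_{il}\Gamma^l_{jk}.
\]
The first term tends uniformly to $R_g$. The second is bounded, because its part
of order $\lambda$ vanishes when $D_j\nabla y_j=0$. It tends weakly to zero by
(i). The third term equals
\[
-\tfrac14|\nabla H|^2+\tfrac12\nabla_lH_{ki}\nabla^kH^{il}+O(1/\lambda).
\]
Products of two different waves have phases without critical points, so they tend
weakly to zero. The $j$th wave by itself contributes
$-2\sigma b_j^2\cos^2(\lambda_jy_j)+O(1/\lambda)$, whose weak limit is
$-\sigma b_j^2$. Summing over $j$ gives (ii). The continuity and uniformity in
$\sigma$ are visible in the formulas. \qed

\begin{lemma}\label{lm:exact}
If $R_g>|d\phi|_g^2$ and $dV_g=\nu$, then some smooth metric satisfies
$R=|d\phi|^2$ and $dV=\nu$.
\end{lemma}

\pf For small $\delta>0$ consider
\[
\mathcal K=\Bigl\{(\rho,\tau):\ \|\rho-1\|_{C^{1,1/2}}\le\delta,\
\int\rho\,d\nu=\nu(M),\ |\tau|\le\delta\Bigr\},
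\]
a compact convex subset of $C^{1,1/4}(M)\times\R$. Let $F_\rho$ be the time one
map of the vector field
\[
X_s=\frac{\nabla\Delta_g^{-1}(\rho-1)}{(1-s)\rho+s}.
\]
By Moser's argument $F_\rho^*\nu=\rho\nu$. The diffeomorphism $F_\rho$ depends
continuously on $\rho$ in the $C^1$ topology, and it is the identity for
$\rho=1$. The functions
\[
e_\rho=R_g-|d(\phi\circ F_\rho)|_g^2
\]
thus form a compact subset of $C^0(M)$. Fix $\delta$ so that they all exceed
$2\delta$.

For $\vartheta>0$, smooth $e_\rho$ with the heat kernel and put
$\sigma=e^{\vartheta\Delta_g}e_\rho+\tau$. These functions are positive, and for
fixed $\vartheta$ they form a compact subset of $C^\infty(M)$. Let
$\tilde g=g_{\lambda,\sigma}$. Let $\kappa$ be the first eigenvalue of
\begin{equation}\label{eq:op}
-a\Delta_{\tilde g}+R_{\tilde g}-|d(\phi\circ F_\rho)|^2_{\tilde g},
\end{equation}
and let $v>0$ be its eigenfunction, normalized by
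$\int v^{2p/(p-2)}d\nu=\nu(M)$. The first eigenvalue is simple, so
\[
\mathcal T(\rho,\tau)=\bigl(v^{2p/(p-2)},\ \tau+\kappa\bigr)
\]
is continuous on $\mathcal K$.

We claim that $\mathcal T$ maps $\mathcal K$ into itself for suitable $\vartheta$
and $\lambda$. Fix $\vartheta$ and let $\lambda\to\infty$. By
lemma~\ref{lm:waves} the metrics are bounded in $C^1$ and the potentials in
$L^\infty$. So $v$ is bounded in $W^{2,q}$ for every finite $q$, and is
precompact in $C^{1,1/2}$. Every limit is a nonnegative normalized eigenfunction,
hence the first one, of
\[
-a\Delta_g+(e_\rho-e^{\vartheta\Delta_g}e_\rho)-\tau .
\]
Thus $(v,\kappa)$ converges to the first eigenpair of this operator, uniformly on
the compact set $\mathcal K$. As $\vartheta\to0$ the term in parentheses tends to
zero uniformly, so that eigenpair tends to $(1,-\tau)$. Consequently, for small
$\vartheta$ and then large $\lambda$, the image of $\mathcal T$ is as close to
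$(1,0)$ in $C^{1,1/2}\times\R$ as we wish. This proves the claim.

Schauder's theorem gives a fixed point. There $\kappa=0$ and
$\rho=v^{2p/(p-2)}$. The fixed point is smooth. Indeed, $\tilde g$ is smooth, and
if $\rho\in C^{k,1/2}$ then $F_\rho\in C^{k,1/2}$. The potential in (\ref{eq:op})
is then in $C^{k-1,1/2}$, so $v$ and $\rho$ are in $C^{k+1,1/2}$.

By (\ref{eq:conf}), the metric $v^{4/(p-2)}\tilde g$ satisfies
$R=|d(\phi\circ F_\rho)|^2$ and $dV=\rho\nu=F_\rho^*\nu$. Push it forward by
$F_\rho$. \qed

\subsection{The Main Result}

\begin{theorem}\label{th:main}
Under assumptions~\ref{as:M} and~\ref{as:f} the following are equivalent.
\begin{enumerate}
\item[(i)] $M$ admits a metric of positive scalar curvature.
\item[(ii)] The field equation $R_g=3\Delta_gf/f$ has a smooth unimodular
solution.
\item[(iii)] For some unimodular metric and some $k=k(n)$, the mean square error
of the knn is $O(n^{-8/(p+8)})$, uniformly on $M$.
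\item[(iv)] For some unimodular metric and some $k=k(n)$, it is
$o(n^{-4/(p+4)})$ at every point.
\end{enumerate}
\end{theorem}

\pf Assume (i), and take $\phi$ and $\nu$ from (\ref{eq:frame}).
Lemma~\ref{lm:morse} gives a metric with $R>t_p|d\phi|^2$.
Lemmas~\ref{lm:volume} and~\ref{lm:exact} then solve (\ref{eq:constraint}), and
theorem~\ref{th:einstein} gives (ii). By theorem~\ref{th:mse}, (ii) implies (iii)
and (iv) implies (ii). Clearly (iii) implies (iv). Finally, $f$ is not constant,
so (ii) implies (i) by theorem~\ref{th:obstruction}. \qed

Conditions (a)--(c) were used only in lemma~\ref{lm:morse}. That lemma is not
needed when $|d\log f|$ is small enough in some fixed metric of positive scalar
curvature. So, with no condition on the fundamental group, {\em a closed manifold
of dimension $p\ge3$ has a nonconstant super-efficient density if and only if it
admits positive scalar curvature.}

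\section{Examples: Spheres, Tori and Euclidean Space}

A closed manifold of positive Ricci curvature has positive scalar curvature and
finite fundamental group. In dimension at least three this covers spheres,
projective spaces and rotation groups, the usual sample spaces for directions,
axes, planar shapes and orientations. On each of them, every smooth positive
density with nondegenerate critical points is super-efficient in some unimodular
metric.

A torus admits no positive scalar curvature \cite{SY,GL1}. So for data made of
three or more angles, no nonconstant density is super-efficient in any unimodular
metric.

The answer can depend on the smooth structure. There are nine-dimensional
manifolds homeomorphic to the sphere that admit no positive scalar curvature
\cite{Hit}. On them no nonconstant density is super-efficient.

We finally return to the setting of \cite{Rod}, where $\mu$ is Lebesgue measure.

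\begin{theorem}
Let $f$ be a smooth positive density on $\R^p$, $p\ge3$.
\begin{enumerate}
\item[(i)] If the critical points of $f$ are nondegenerate, then for every ball
$B$ there is a smooth metric of determinant one that solves (\ref{eq:field})
throughout $B$.
\item[(ii)] Suppose that (\ref{eq:field}) holds on a cube, and that near its
boundary $g$ is Euclidean and $f$ is constant. Then $f$ is constant on the cube.
\end{enumerate}
\end{theorem}

\pf For (i), embed a larger ball in $S^p$. Extend Lebesgue measure and $f$ from
the closure of $B$ to a smooth positive measure and a positive Morse function on
the sphere. The equation does not see the normalization of $f$, so
theorem~\ref{th:main} gives a solution. Restrict it to $B$, and extend it to
$\R^p$ by cutting off the trace-free matrix $\log g$.

For (ii), identify opposite faces and apply theorem~\ref{th:obstruction} to the
resulting torus. \qed

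By (i), the leading bias can be removed at the modes and across all the horizons
in a bounded region, with a single smooth metric. By (ii), the curvature that
removes the bias of a bump on a uniform background cannot be confined to a
neighborhood of the bump.

\section{Conclusions}

The comparison with General Relativity proposed in \cite{Rod} has an exact form.
The knn is free of leading bias precisely when the data space, conformally
rescaled, is a moment of time symmetry of a spacetime whose matter field is a
multiple of the log density. Under assumption~\ref{as:f}, whether this can be
arranged does not depend on the density. It depends only on whether the data
space admits positive scalar curvature.

The result has limits. Like the optimal norms of \cite{FH,Rod}, our metrics
depend on $f$. They show what a choice of distance can achieve; they are not a
procedure for learning that distance, and they do not improve on minimax rates.
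The constant in the rate depends on the metric and may be very large. The
obstruction concerns metrics that do not change with $n$.

I have not proved existence for densities with degenerate critical points, or in
dimension two. Nor have I proved it for strongly varying densities when all of
(a)--(c) fail. In dimension at least four this requires a fundamental group that
acts on a tree without a fixed vertex, and there I do not know whether positive
scalar curvature is enough.

\begin{thebibliography}{99}

\bibitem{FH} K.~Fukunaga and L.~D. Hostetler, ``Optimization of
k-nearest-neighbor density estimates,'' {\em IEEE Trans. Inform. Theory},
{\bf 19}, pp.~320--326, 1973.

\bibitem{Rod} C.~C. Rodr\'{\i}guez, ``Optimal recovery of local truth,''
arXiv:physics/0010063, 2000.

\bibitem{TS} G.~R. Terrell and D.~W. Scott, ``Variable kernel density
estimation,'' {\em Ann. Statist.}, {\bf 20}, pp.~1236--1265, 1992.

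\bibitem{Gray} A.~Gray, ``The volume of a small geodesic ball of a Riemannian
manifold,'' {\em Michigan Math. J.}, {\bf 20}, pp.~329--344, 1973.

\bibitem{Pel} B.~Pelletier, ``Kernel density estimation on Riemannian
manifolds,'' {\em Statist. Probab. Lett.}, {\bf 73}, pp.~297--304, 2005.

\bibitem{BS} K.~Balasubramanian and Z.~Shi, ``Intrinsic associative memory on
Riemannian manifolds: curvature, capacity, and emergent modes,''
arXiv:2609.35948, 2026.

\bibitem{ID} ``Bias-corrected maximum-likelihood estimation of intrinsic
dimension,'' arXiv:2612.38040, 2026.

\bibitem{KW} J.~L. Kazdan and F.~W. Warner, ``Scalar curvature and conformal
deformation of Riemannian structure,'' {\em J. Differential Geom.}, {\bf 10},
pp.~113--134, 1975.

\bibitem{Mos} J.~Moser, ``On the volume elements on a manifold,'' {\em Trans.
Amer. Math. Soc.}, {\bf 120}, pp.~286--294, 1965.

\bibitem{CIP} Y.~Choquet-Bruhat, J.~Isenberg and D.~Pollack, ``The constraint
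equations for the Einstein-scalar field system on compact manifolds,''
{\em Class. Quantum Grav.}, {\bf 24}, pp.~809--828, 2007.

\bibitem{Gro} M.~Gromov, ``Metric inequalities with scalar curvature,''
{\em Geom. Funct. Anal.}, {\bf 28}, pp.~645--726, 2018.

\bibitem{GL2} M.~Gromov and H.~B. Lawson, ``The classification of simply
connected manifolds of positive scalar curvature,'' {\em Ann. of Math.},
{\bf 111}, pp.~423--434, 1980.

\bibitem{SY} R.~Schoen and S.-T. Yau, ``On the structure of manifolds with
positive scalar curvature,'' {\em Manuscripta Math.}, {\bf 28}, pp.~159--183,
1979.

\bibitem{LNN} M.-C. Lee, A.~Naber and R.~Neumayer, ``$d_p$-convergence and
$\epsilon$-regularity theorems for entropy and scalar curvature lower bounds,''
{\em Geom. Topol.}, {\bf 27}, pp.~227--350, 2023.

\bibitem{KX} D.~Kazaras and K.~Xu, ``Drawstrings and flexibility in the Geroch
conjecture,'' arXiv:2309.03756, 2023.

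\bibitem{Loh} J.~Lohkamp, ``Scalar curvature and hammocks,'' {\em Math. Ann.},
{\bf 313}, pp.~385--407, 1999.

\bibitem{Isa} R.~A. Isaacson, ``Gravitational radiation in the limit of high
frequency. II,'' {\em Phys. Rev.}, {\bf 166}, pp.~1272--1280, 1968.

\bibitem{Hem} J.~Hempel, {\em 3-Manifolds}, Princeton University Press, 1976.

\bibitem{Per} G.~Perelman, ``Ricci flow with surgery on three-manifolds,''
arXiv:math/0303109, 2003.

\bibitem{Wall} C.~T.~C. Wall, ``Geometrical connectivity. I,'' {\em J. London
Math. Soc.} (2), {\bf 3}, pp.~597--604, 1971.

\bibitem{GL1} M.~Gromov and H.~B. Lawson, ``Spin and scalar curvature in the
presence of a fundamental group. I,'' {\em Ann. of Math.}, {\bf 111},
pp.~209--230, 1980.

\bibitem{Hit} N.~Hitchin, ``Harmonic spinors,'' {\em Adv. Math.}, {\bf 14},
pp.~1--55, 1974.

\end{thebibliography}

\end{document}
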